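# Manifold Filter-Combine Networks Are Universal on the $d$-Sphere If and Only If $d\le 4$

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold Filter-Combine Networks (MFCNs) apply isotropic filters to scalar features, and it is natural to suspect that this limits what they can compute. We show that on spheres the answer depends sharply on the dimension. For $d\le4$, networks with four layers approximate every continuous $O(d+1)$-equivariant operator on $S^d$. For every $d\ge5$, there are two spherical harmonics, not related by an isometry, that no MFCN of any depth or width can distinguish. The positive result follows from a manifold counterpart of the fact that color refinement recovers the universal cover of a graph: the outputs of four-layer networks at one point determine the lift of the signal to the universal cover. We also prove this, with the same four layers, for flat and hyperbolic manifolds of every dimension and for all real-analytic surfaces.

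## 1. Introduction

The theory of geometric deep learning asks two things of an architecture: whether it can be computed reliably from discrete data, and which functions it can represent. For graph neural networks (GNNs), the second question was the purpose of the aggregate-combine framework, which identified their power with that of color refinement (Xu et al., 2019; Morris et al., 2019).

For manifold neural networks, attention has centered on the first question. Johnson et al. (2024) introduced MFCNs as the manifold parallel of aggregate-combine networks and studied the convergence of their implementation on point clouds. This leaves open what the limiting networks can compute.

The question is already of interest on the sphere, where spectral filters are exactly the isotropic (zonal) convolutions. Such filters are inexpensive (Esteves et al., 2018), and experiments suggest that they may suffice (Defferrard et al., 2020). However, they are often regarded as less expressive than architectures with features on the rotation group or with spin (Cohen et al., 2018; Esteves et al., 2020). The universality theorems of Yarotsky (2022) and Dym and Maron (2021) for rotation-equivariant networks use non-scalar features. On finite subsets of $\mathbb R^3$, scalar message passing based on distances is known to be incomplete (Pozdnyakov and Ceriotti, 2022).

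In this work, we prove that isotropic filters are universal on $S^d$ exactly when $d\le4$, and that four layers are then enough. We also characterize the operators that MFCNs approximate on real-analytic surfaces and on flat and hyperbolic manifolds. There, too, four layers suffice, however large the dimension, volume, or diameter. Our results concern the uniform density. They give no bound on the width, and we do not know whether four is the least possible depth.

## 2. Background

### 2.1 Color Refinement and Universal Covers

Two vertices of finite connected labeled graphs receive the same color in every round of color refinement exactly when their rooted, labeled universal covers are isomorphic (Angluin, 1980). The number of rounds needed can be linear in the size of the graph (Kiefer and McKay, 2020). This remains true for networks with access to the spectral projections of the graph (Gai et al., 2025). Böker et al. (2023) extended the characterization of GNNs by color refinement to graphons. Like them and Chen et al. (2019), we pass from separation to approximation by the Stone–Weierstrass theorem.

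### 2.2 Laplacian Algebras and Riemannian Submersions

Alternating filters with nonlinearities generates an algebra of functions preserved by the Laplacian. Mendes and Radeschi (2020, 2023) proved that such algebras of polynomials correspond to decompositions of the sphere into equidistant submanifolds. Lin et al. (2025) extended this to compact normal homogeneous spaces. Riemannian foliations of spheres with leaves of dimension at most three are known to come from group actions (Gromoll and Grove, 1988; Radeschi, 2012).

These are the closest geometric results to ours, and they suggest the role that Riemannian submersions play below. Universality asks in addition that two decompositions with the same quotient be congruent, which can fail even for group actions. Our proof of congruence adapts the method of parallel hypersurfaces of Cartan (1938). Our counterexample is built from the isoparametric quartic of Cartan (1940), in the form given by Nomizu (1973).

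## 3. Methods

### 3.1 Spectral Filters and Filter-Combine Networks

Let $\mathcal M$ be a closed, connected Riemannian manifold of dimension $d$, and let $\mathcal L=-\Delta$. Under uniform sampling, both graph constructions of Johnson et al. (2024) converge to a constant multiple of this operator, and we normalize the constant to one. Let $\pi_\lambda$ be the projection onto the $\lambda$-eigenspace. For bounded $w$, set $w(\mathcal L)=\sum_\lambda w(\lambda)\pi_\lambda$.

The input is a continuous function $F=(f_1,\dots,f_C)$. Merging the three linear steps of an MFCN layer gives the update rule
$$
f^{(\ell+1)}_j=\sigma\Big(\sum_i w^{(\ell)}_{j,i}(\mathcal L)f^{(\ell)}_i+b^{(\ell)}_j\Big),
$$
where $\sigma$ is Lipschitz. We allow biases $b_j^{(\ell)}$, which can be supplied by a constant input channel. The output $\Phi F$ is a linear combination of the channels of the last layer.

**Example 1 (Manifold ChebNets).** Following Johnson et al. (2024), take every filter to be a polynomial in $e^{-\mathcal L}$. If also $\sigma(t)=\max(t,0)$, we call the network a *ChebNet*. ChebNets act continuously on continuous signals.

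Our positive results use only ChebNets. Our negative result applies to all MFCNs.

### 3.2 Separation and Universal Approximation

We call two closed, connected manifolds $\mathcal M_1,\mathcal M_2$ an *admissible pair* if one of the following holds:

* both have dimension $d\le4$ and the same constant curvature $c>0$;
* both have the same dimension $d$, which is arbitrary, and the same constant curvature $c\le0$;
* both are real-analytic Riemannian surfaces.

A tilde denotes a lift to the universal cover. Given signals $F_i$ on $\mathcal M_i$ and points $x_i\in\mathcal M_i$, we call $(F_1,x_1)$ and $(F_2,x_2)$ *congruent* if there is an isometry $g:\widetilde{\mathcal M}_1\to\widetilde{\mathcal M}_2$ with
$$
g(\tilde x_1)=\tilde x_2,\qquad \widetilde F_2\circ g=\widetilde F_1.
$$
We first determine which inputs can be told apart.

**Theorem 1.** *Let $\mathcal M_1,\mathcal M_2$ be an admissible pair. The following are equivalent.*

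1. *$\Phi F_1(x_1)=\Phi F_2(x_2)$ for every four-layer ChebNet $\Phi$.*
2. *$\Phi F_1(x_1)=\Phi F_2(x_2)$ for every ChebNet $\Phi$.*
3. *$(F_1,x_1)$ and $(F_2,x_2)$ are congruent.*

From Theorem 1 we obtain the following approximation theorem.

**Theorem 2.** *Suppose that $\mathcal M,\mathcal M$ is an admissible pair. Let $\mathcal K\subset C(\mathcal M,\mathbb R^C)$ be compact, and let $T:\mathcal K\to C(\mathcal M)$ be continuous. Then $T$ is a uniform limit of ChebNets if and only if $TF_1(x_1)=TF_2(x_2)$ whenever $(F_1,x_1)$ and $(F_2,x_2)$ are congruent. In that case, four layers suffice.*

*In particular, let $\mathcal M$ be $S^d$ with $d\le4$, or a real-analytic surface diffeomorphic to $S^2$. Then four-layer ChebNets approximate, uniformly on compact sets, every continuous operator that satisfies $T(F\circ g)=(TF)\circ g$ for all isometries $g$.*

The restriction on the dimension of the sphere is necessary.

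**Theorem 3.** *Let $d\ge5$. Denote the first six coordinates of $\mathbb R^{d+1}$ by $(a,b)\in\mathbb R^3\times\mathbb R^3$, and define a spherical harmonic on $S^d$ by*
$$
f=(|a|^2+|b|^2)^2-8\,|a\times b|^2 .
$$
*No isometry of $S^d$ carries $f$ to $-f$. However, for every MFCN $\Phi$, the functions $\Phi f$ and $\Phi(-f)$ have the same distribution. Consequently, there is a Lipschitz, isometry-invariant functional that MFCNs cannot approximate even on the set $\{f,-f\}$.*

**Remark.** Congruence cannot in general be replaced by an isometry of $\mathcal M$ itself. On the square torus, $\cos 5x$ and $\cos(3x+4y)$ are congruent at the origin but are not related by an isometry of the torus.

The curvature assumption also cannot be dropped when $d\ge3$. On the three-torus with metric $dt^2+e^{2\alpha(t)}dx^2+e^{-2\alpha(t)}dy^2$, the Laplacian acts on functions of $t$ as $\partial_t^2$. Hence no network with input $\cos t$ can detect $\alpha$.

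### 3.3 Implementation on Point Clouds

Let $z_1,\dots,z_n$ be independent uniform samples from $\mathcal M$, and let $P_nu=n^{-1/2}(u(z_i))_{i\le n}$. Let $\mathbf L_n$ be the $\epsilon$-graph Laplacian of Johnson et al. (2024), with $\epsilon\sim(\log n/n)^{1/(d+4)}$, normalized as in Section 3.1. We define $\Phi_n$ by replacing $\mathcal L$ with $\mathbf L_n$ and each bias $b$ with $P_nb$.

**Corollary 4.** *Let $T$ satisfy the congruence condition of Theorem 2, and let $\delta>0$. There is a four-layer ChebNet $\Phi$ such that, for each $F\in\mathcal K$, almost surely*
$$
\limsup_{n\to\infty}\|\Phi_n(P_nF)-P_nTF\|_2\le\delta .
$$

## Appendix A. Further Details on the Features of an MFCN

Running one network on two inputs is the same as running it on their disjoint union. In this appendix we therefore allow $\mathcal M=\mathcal M_1\sqcup\mathcal M_2$. Define
$$
E_1=\operatorname{span}\{1,\ \pi_\lambda f_i\},\qquad
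E_{k+1}=\operatorname{span}\{\pi_\lambda u:\ u\text{ is a polynomial in elements of }E_k\},
$$
where $\lambda$ ranges over all eigenvalues. These spaces increase with $k$ and are preserved by $\mathcal L$. Their restrictions to a component are the spaces defined by that component alone. Let $W_k$ be the closure of $E_k$ in $C^\infty(\mathcal M)$.

**Lemma 5.**

*(a) Let $u=h(\phi_1,\dots,\phi_m)$, with $\phi_i\in E_k$ and $h$ continuous. Then $e^{-t\mathcal L}u\in W_{k+1}$ for $t>0$. If $h$ is smooth, then $\mathcal L^ju\in W_{k+1}$ for all $j\ge0$.*

*(b) Every polynomial in elements of $E_k$ is a uniform limit of outputs $\Phi F$ of $k$-layer ChebNets.*

*Proof.* (a) Approximate $h$ by polynomials. Since the eigenspaces are finite-dimensional, $\pi_\lambda u\in E_{k+1}$ for every $\lambda$. Both claims follow because the eigenfunction expansion of a smooth function converges in $C^\infty$.

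(b) The point $e^{-\lambda}$ is isolated in the spectrum of $e^{-\mathcal L}$. Choose polynomials $q_j$ that converge uniformly on this spectrum to $e^\lambda\mathbf 1_{\{e^{-\lambda}\}}$. Since $e^{-\mathcal L}$ is bounded from $L^2$ to $C(\mathcal M)$, we have $e^{-\mathcal L}q_j(e^{-\mathcal L})\to\pi_\lambda$ in operator norm on $C(\mathcal M)$.

Networks can be run in parallel. So, by induction on $k$, each $\phi\in E_k$ is a uniform limit of pre-activations in layer $k$. Piecewise linear approximation then shows that each power $\phi^j$ is a uniform limit of $k$-layer outputs. By polarization, these powers span the polynomials in elements of $E_k$. ∎

## Appendix B. Auxiliary Results

The proof of Theorem 1 has two main ingredients. First, the functions in $E_3$ define a local Riemannian submersion and determine the operator that $\mathcal L$ induces on its base. Second, this operator determines the submersion up to isometry.

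### B.1 The features after three layers

In this subsection $\mathcal M$ is closed, connected, and real-analytic, so all eigenfunctions are analytic. Let
$$
r_k=\max_x\ \dim\{d\phi(x):\phi\in E_k\}.
$$
A *chart* for $E_k$ at $x$ is a map $p=(p_1,\dots,p_{r_k})$, with entries in $E_k$, whose differential at $x$ is onto. Near $x$, each $\phi\in E_k$ then has the form $h_\phi\circ p$ with $h_\phi$ analytic.

We call $E_k$ *full at $x$* if it has a chart at $x$ and no nonzero differential operator $Q$ of order at most two satisfies $(Qh_\phi)(p(x))=0$ for all $\phi\in E_k$. Given a chart, this says that the 2-jets of $E_k$ at $x$ have the largest possible dimension, $\binom{r_k+2}{2}$.

By analyticity, charts exist on an open dense set, and fullness at one point implies fullness on an open dense set. In that case we say that $E_k$ is *full*. A space consisting only of constants is full.

**Lemma 6.** *Suppose that $E_k$ is full at $x$, with chart $p$. Near $p(x)$ there is a unique differential operator $\bar{\mathcal L}$ of order at most two such that $\bar{\mathcal L}h_\phi=h_{\mathcal L\phi}$ for all $\phi\in E_k$. For every smooth $h$, it satisfies*
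$$
\mathcal L(h\circ p)=(\bar{\mathcal L}h)\circ p\quad\text{near }x. \tag{1}
$$

*Proof.* By the chain rule, $\mathcal L(h\circ p)(z)=(Q_zh)(p(z))$, where
$$
Q_z=-\sum_{a,b}\langle\nabla p_a,\nabla p_b\rangle(z)\,\partial_a\partial_b+\sum_a(\mathcal Lp_a)(z)\,\partial_a . \tag{2}
$$
Thus $(Q_zh_\phi)(p(z))=h_{\mathcal L\phi}(p(z))$ for all $\phi\in E_k$. For $z$ near $x$, fullness shows that these equations determine $Q_z$. They involve $z$ only through $p(z)$. ∎

**Lemma 7.** *Let $k\ge1$.*

*(a) If (1) holds for some chart of $E_k$ and some operator $\bar{\mathcal L}$, then $r_{k+1}=r_k$.*

*(b) If $r_{k+1}\le r_k+1$, then $E_{k+1}$ is full.*

*Proof.* (a) Let $u$ be a polynomial in elements of $E_k$. Let $v\in\ker dp$ be a tangent vector at a point near $x$. By (1), $v(\mathcal L^ju)=0$ for all $j\ge0$.

Since $u$ is analytic, the Cauchy estimates give $\|\mathcal L^ju\|_{L^2}\le K^{j+1}(2j)!$. Hence $\|\pi_\lambda u\|_{L^2}\le K'e^{-\eta\sqrt\lambda}$ for some $\eta>0$. The number of eigenvalues and the $C^1$ norms of normalized eigenfunctions grow polynomially. Therefore
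$$
t\longmapsto\sum_\lambda\cos(t\sqrt\lambda)\,v(\pi_\lambda u)
$$
is analytic on $\mathbb R$. All its derivatives vanish at $0$, so it vanishes identically. Averaging against $\cos(t\sqrt\lambda)$ gives $v(\pi_\lambda u)=0$. Thus the differentials of $E_{k+1}$ span a space of dimension $r_k$ on an open set, and $r_{k+1}=r_k$.

(b) Let $p$ be a chart for $E_k$. The spaces $E_{k+1}$ and $W_{k+1}$ have the same 2-jets at each point. By Lemma 5, $W_{k+1}$ contains every $\mathcal L^j(h\circ p)$ with $h$ smooth. If $r_{k+1}=r_k$, the case $j=0$ proves fullness.

Suppose that $r_{k+1}=r_k+1$. Each $\mathcal Lp_a$ lies in $E_k$, so it is locally a function of $p$. By (a) and (2), some function $s=\langle\nabla p_a,\nabla p_b\rangle$ has $ds$ independent of $dp$ at some point $x$ where $p$ is a chart. We have $s\in W_{k+1}$, because
$$
2s=p_a\mathcal Lp_b+p_b\mathcal Lp_a-\mathcal L(p_ap_b).
$$
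So $E_{k+1}$ has a chart at $x$, and near $x$ every element of $W_{k+1}$ is a function of $(p,s)$.

Let $Q$ be a constant-coefficient operator of order at most two in the variables $(p,s)$ that annihilates $W_{k+1}$ at $x$. We must show that $Q=0$. Testing on functions of $p$ gives
$$
Q=(\alpha\,\partial_s+\beta\cdot\nabla_p+\gamma)\,\partial_s .
$$
Put $q(\xi)=\sum_{a,b}\xi_a\xi_b\langle\nabla p_a,\nabla p_b\rangle$. At $x$, the polynomial $\partial_sq(\xi)$ is nonzero. Moreover,
$$
(-\mathcal L)^je^{\xi\cdot p}=\big(q(\xi)^j+\text{terms of lower degree in }\xi\big)\,e^{\xi\cdot p}.
$$
Apply $Q$ at $x$. For $j=1$, the cubic terms give $(\beta\cdot\xi)\,\partial_sq(\xi)=0$, so $\beta=0$. The leading terms for $j=1,2$ now give $Qq=Q(q^2)=0$. Since $Q(q^2)-2qQq=2\alpha(\partial_sq)^2$, we get $\alpha=0$. Finally, $Qq=0$ forces $\gamma=0$. ∎

In the hyperbolic case we use the following consequence of an equidistribution theorem.

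**Theorem 8 (Shah, 2009).** *Let $\mathcal M=\Gamma\backslash\mathbb H^d$ be a closed hyperbolic manifold, $d\ge2$. Consider a compact real-analytic arc of unit tangent vectors to $\mathbb H^d$ whose forward endpoints lie in no proper subsphere of $\partial\mathbb H^d$. Then the union of its images under the geodesic flow projects to a dense subset of the unit tangent bundle of $\mathcal M$.*

**Proposition 9.** *The space $E_3$ is full in each of the following cases.*

*(a) $d\le4$.*

*(b) $\mathcal M$ is flat. In this case, the fibers of a chart for $E_3$ lift locally to parallel affine subspaces.*

*(c) $\mathcal M$ is hyperbolic. In this case, $r_3=d$ unless $F$ is constant.*

*Proof.* We may assume that $F$ is not constant, so that $r_1\ge1$.

(a) By Lemmas 6 and 7, if $E_k$ is full then so is $E_{k+1}$. If $E_3$ were not full, then $E_2$ would not be full either. Lemma 7(b) would give $r_3\ge r_2+2\ge r_1+4\ge5$, which is impossible.

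(b) By Bieberbach's theorem, $\mathcal M$ is finitely covered by a flat torus. Pullback commutes with each $\pi_\lambda$, so we may work on the torus. Let $N\subset\mathbb R^d$ be the span of the frequencies that occur in $E_1$. Every $E_k$ has its frequencies in $N$, so $r_k\le\dim N$.

Let $\phi=\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot z}$ be an eigenfunction in $E_1$ with eigenvalue $\lambda>0$ and all $c_\xi\ne0$. A sum of $j$ elements of $\Xi$ has length $j\sqrt\lambda$ only if the elements are equal. Hence $E_2$ contains
$$
\pi_{j^2\lambda}(\phi^j)=\sum_{\xi\in\Xi}\big(c_\xi e^{i\xi\cdot z}\big)^j .
$$
For generic $z$, the numbers $c_\xi e^{i\xi\cdot z}$ are distinct. The Vandermonde determinant then shows that the gradients of these functions at $z$ span $\operatorname{span}\Xi$. It follows that $r_2=r_3=\dim N$. Thus $E_3$ is full by Lemma 7(b), and the fibers of its charts are locally translates of $N^\perp$.

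(c) By Lemma 7(b), it suffices to show that $r_2=d$. Suppose that $r=r_2<d$. Choose $\phi_1,\dots,\phi_r\in E_2$ with $\omega=d\phi_1\wedge\dots\wedge d\phi_r\not\equiv0$. Then $\omega\wedge du=0$ for all $u\in W_2$. Fix a nonconstant $\phi\in E_1$, and put $\nu=\nabla\phi/|\nabla\phi|$ where this is defined.

We first show that
$$
\omega\wedge\dot\gamma^\flat=0\quad\text{along every geodesic }\gamma\text{ with }\dot\gamma(0)=\nu(y). \tag{3}
$$
For $\tau\in\mathbb R$, let $v=\log(e^{-t\mathcal L}e^{\tau\phi})$. Lemma 5 gives $\omega\wedge dv=0$ for $t\ge0$. The Cole–Hopf identity gives $\partial_tv=\Delta v+|\nabla v|^2$. Therefore the functions $v_j=\partial_t^jv|_{t=0}$ satisfy
$$
v_0=\tau\phi,\qquad v_{j+1}=\Delta v_j+\sum_{i=0}^j\binom ji\langle\nabla v_i,\nabla v_{j-i}\rangle .
$$
Each $v_j$ is a polynomial in $\tau$ of degree at most $j+1$. Its coefficient of $\tau^{j+1}$ obeys the same recursion without the term $\Delta v_j$. This coefficient is therefore $\partial_t^jS|_{t=0}$, where $S$ is the analytic short-time solution of
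$$
\partial_tS=|\nabla S|^2,\qquad S|_{t=0}=\phi .
$$
It follows that $\omega\wedge dS=0$ for small $|t|$. The characteristics of this equation are the geodesics $\gamma(t)=\exp_y(-2t\nabla\phi(y))$, along which $\dot\gamma=-2\nabla S$. This proves (3) for short times, and then for all times by analyticity.

Next, lift to the hyperboloid model $\mathbb H^d\subset\mathbb R^{d,1}$. The endpoints of the geodesic tangent to $\nu(y)$ are represented by the null vectors $y\pm\nu(y)$. Let $O$ be a coordinate ball on which $\nabla\phi\neq0$. We claim that the vectors $y+\nu(y)$, $y\in O$, span $\mathbb R^{d,1}$.

If not, they are all orthogonal to some $n\ne0$. Then
$$
|\nabla\phi|^2\langle y,n\rangle^2=\langle\nabla\phi,n\rangle^2
$$
on $O$, and hence on all of $\mathbb H^d$. So every geodesic tangent to some $\nu(y)$ has an endpoint in the proper closed set $\Sigma\subset\partial\mathbb H^d$ cut out by $n^\perp$. Let $\xi_\pm$ be the endpoints of one such geodesic. Since $\phi$ is $\Gamma$-invariant, every element of $\Gamma$ sends $\xi_+$ or $\xi_-$ into $\Sigma$.

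However, the pairs of fixed points of loxodromic elements of $\Gamma$ are dense in $\partial\mathbb H^d\times\partial\mathbb H^d$. Choose an element whose attracting point lies outside $\Sigma$ and whose repelling point differs from $\xi_\pm$. A high power of it sends both $\xi_\pm$ outside $\Sigma$. This proves the claim.

Now take a path in $O$ through $d+1$ points at which the vectors $y+\nu(y)$ are independent, and approximate it by a polynomial path. Along the new path, $\nu$ satisfies the hypothesis of Theorem 8. By (3) and continuity, $\omega\wedge\theta=0$ for every covector $\theta$. Since $r<d$, this forces $\omega=0$, a contradiction. ∎

### B.2 Submersions from spheres of dimension at most four

**Proposition 10.** *Let $d\le4$ and $r\ge1$. Let $p$ and $p'$ be smooth submersions from open subsets of $S^d$ onto an open set $B\subset\mathbb R^r$. Suppose that both satisfy (1) with the same operator $\bar{\mathcal L}$, and that $p(y)=p'(y')$. Then there are points $z,z'$ arbitrarily close to $y,y'$, and $g\in O(d+1)$, such that $g(z)=z'$ and $p'\circ g=p$ near $z$.*

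*Proof.* By (2), the principal part of $\bar{\mathcal L}$ defines a metric on $B$ for which both maps are Riemannian submersions. Let $H$ be the mean curvature vector of the fibers, taken as a trace. Since
$$
\Delta(h\circ p)=(\Delta_Bh)\circ p-\langle H,\nabla(h\circ p)\rangle,
$$
the mean curvature vectors of $p$ and $p'$ project to the same vector field on $B$.

Let $\Sigma,\Sigma'$ be small connected pieces of the fibers through $y,y'$. They have dimension $m=d-r$. We identify each $X\in T_{p(y)}B$ with its horizontal lifts along them. Let $A_XY$ be the vertical part of $\nabla_XY$, which is skew-symmetric in $X$ and $Y$. Let $S_X$ be the shape operator of the fiber. For vertical $v$,
$$
\nabla_vX=-S_Xv-A_X^*v. \tag{4}
$$
We call a quantity *common* if it takes one and the same value at all points of $\Sigma$ and $\Sigma'$.

*Step 1: two common quantities.* For orthonormal $X,Y$, the formula of O'Neill (1966) reads $K_B(X,Y)=1+3|A_XY|^2$. Hence $|A_XY|$ is common for all $X,Y$.

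For a unit vector $X$, the map $z\mapsto z\cos t+X(z)\sin t$ sends $\Sigma$ into the fiber over $\exp(tX)$. By (4), the square of its Jacobian is
$$
\det\big[(\cos t-\sin t\,S_X)^2+\sin^2t\,A_XA_X^*\big].
$$
By the first variation formula, the logarithmic $t$-derivative of the Jacobian is minus the inner product of $H$ with the velocity. This depends only on data on $B$. Therefore, for every $X$, the polynomial
$$
P_X(s)=\det\big[(s-S_X)^2+A_XA_X^*\big] \tag{5}
$$
is common.

*Step 2: reduction to frames.* Fix an orthonormal basis $X_1,\dots,X_r$. Consider a curve $z(t)$ in $\Sigma$, with an orthonormal frame $e_1,\dots,e_m$ of $T\Sigma$ along it, such that $\dot z=\sum c_ie_i$ for a constant vector $c$. The orthogonal matrix $\mathbf E=(z,e_1,\dots,e_m,X_1,\dots,X_r)$ solves $\dot{\mathbf E}=\mathbf E\,\Omega$. The matrix $\Omega$ is determined by $c$ and the numbers
$$
\langle S_{X_a}e_i,e_j\rangle,\qquad\langle A_{X_a}X_b,e_i\rangle,\qquad\langle\nabla_{\dot z}e_i,e_j\rangle. \tag{6}
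$$
In Step 3 we choose initial frames at $y$ and $y'$, and such curves for each $c$, so that the numbers (6) are constant and agree for $\Sigma$ and $\Sigma'$. The curves are either geodesics of the fiber with parallel frames, or integral curves of $\sum c_ie_i$ for a smooth frame field. In both cases they cover a neighborhood of the initial point in the fiber.

Given these choices, put $g=\mathbf E'(0)\mathbf E(0)^{-1}$. Uniqueness for the differential equation shows that, near $y$, the map $g$ sends $\Sigma$ to $\Sigma'$ and matches the lifts of each $X$. Horizontal geodesics project to geodesics of $B$, so $p'\circ g=p$ near $y$.

*Step 3: choice of frames.* Since $m+r\le4$, and $A=0$ when $r=1$, the following three cases are exhaustive.

*Case 1: $m\le1$.* If $m=0$, there is nothing to choose. If $m=1$, then $S_X=\langle H,X\rangle$ is common. The square of the bilinear form $\langle A_XY,e_1\rangle$ is common, so the form is determined up to sign. It is constant on each fiber by continuity. Replacing $e_1'$ by $-e_1'$ if necessary makes it common.

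*Case 2: $A=0$ on $\Sigma$, and hence on $\Sigma'$.* By (4), the fields $X$ are parallel in the normal bundle. The Ricci equation shows that the operators $S_X$ commute. Their eigenvalues are linear forms $\kappa_1(X),\dots,\kappa_m(X)$, which are common by (5). Choose corresponding smooth eigenframes. By the Codazzi equation,
$$
\langle(\nabla_{e_l}S_X)e_i,e_j\rangle=(\kappa_i-\kappa_j)(X)\,\langle\nabla_{e_l}e_i,e_j\rangle \tag{7}
$$
is symmetric in $i,j,l$. It therefore vanishes unless $\kappa_i,\kappa_j,\kappa_l$ are pairwise distinct. If at most two distinct forms occur, then every $S_X$ is parallel, and we use geodesics with parallel frames.

Otherwise $m=3$ and $r=1$. Take $X=X_1$, and let $\theta$ be the value of (7) for distinct indices. Computing the sectional curvature of $\Sigma$ from (7) and comparing with the Gauss equation gives Cartan's identity
$$
1+\kappa_1\kappa_2=\frac{2\theta^2}{(\kappa_1-\kappa_3)(\kappa_2-\kappa_3)}.
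$$
Thus $\theta^2$ is common. After replacing $e_1'$ by $-e_1'$ if necessary, so is $\theta$. By (7), all the numbers (6) are common.

*Case 3: $m=r=2$ and $A\ne0$.* Define $e_1$ by $A_{X_1}X_2=a\,e_1$, where $a>0$ is common, and complete it to a frame. Write $S^{ij}_X=\langle S_Xe_i,e_j\rangle$. Then
$$
P_X(s)=\det(s-S_X)^2+a^2|X|^2\big[(s-S_X^{22})^2+(S_X^{12})^2\big].
$$
The coefficients of $s^3$, $s^2$, and $s$ show in turn that $\operatorname{tr}S_X$, $\det S_X$, and $S_X^{22}$ are common. Hence so are $S^{11}_X$ and $(S_X^{12})^2$. After replacing $e_2'$ by $-e_2'$ if necessary, the linear form $S_X^{12}$ is common too.

It remains to consider $\zeta(v)=\langle\nabla_ve_1,e_2\rangle$. Let $J$ be the rotation with $Je_1=e_2$. Along the fiber, $\nabla_vS_X=\zeta(v)[J,S_X]$. By (4), the Codazzi equation becomes
$$
[J,S_X]\big(\zeta(e_1)e_2-\zeta(e_2)e_1\big)=-S_{A_X^*e_1}\,e_2. \tag{8}
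$$
If some $S_X$ is not scalar, then $[J,S_X]$ is invertible. In that case $\zeta(e_1)$ and $\zeta(e_2)$ are common, and we are done.

If every $S_X$ is scalar, then (8) gives $S=0$, since $X\mapsto A_X^*e_1$ is onto. This cannot happen on all nearby fibers. Indeed, $H$ would then vanish, so the squared Jacobian in Step 1 would be constant, whereas it equals $\cos^2t\,(\cos^2t+a^2\sin^2t)$. We may therefore move $y$ and $y'$ by an arbitrarily small amount, keeping $p(y)=p'(y')$ and $A\ne0$, so that some $S_X$ is not scalar. ∎

## Appendix C. The Proof of Theorem 1

The lift of $e^{-\mathcal L}u$ is obtained by integrating $\tilde u$ against the heat kernel of the universal cover. That kernel is preserved by isometries. Hence statement 3 implies statement 2, by induction on the layers. Statement 2 clearly implies statement 1.

Assume statement 1, and form the spaces $E_k$ on $\mathcal M=\mathcal M_1\sqcup\mathcal M_2$. By Lemma 5(b),
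$$
u(x_1)=u(x_2)\qquad\text{for all }u\in W_4. \tag{9}
$$
The next lemma uses the fourth layer to pass from $x_1$, which may be a degenerate point, to nearby generic points.

**Lemma 11.** *For every $y\in\mathcal M_1$ there is $y'\in\mathcal M_2$ such that $\operatorname{dist}(x_2,y')\le\operatorname{dist}(x_1,y)$ and $\phi(y')=\phi(y)$ for all $\phi\in E_3$.*

*Proof.* Suppose not. By compactness, there are $R>\operatorname{dist}(x_1,y)$, $\eta>0$, and $\phi_1,\dots,\phi_m\in E_3$ such that $\sum_i(\phi_i-\phi_i(y))^2\ge\eta$ on the ball $B(x_2,R)$. The function
$$
u=\max\Big(0,\ \eta-\sum_i(\phi_i-\phi_i(y))^2\Big)
$$
is nonnegative, positive at $y$, and zero on this ball. By Lemma 5(a) and (9), $e^{-t\mathcal L}u(x_1)=e^{-t\mathcal L}u(x_2)$ for all $t>0$.

The heat kernel $k_t$ of a closed connected manifold satisfies $4t\log k_t(x,z)\to-\operatorname{dist}(x,z)^2$ uniformly as $t\to0$ (Varadhan, 1967). Thus
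$$
\liminf_{t\to0}4t\log e^{-t\mathcal L}u(x_1)\ \ge\ -\operatorname{dist}(x_1,y)^2\ >\ -R^2\ \ge\ \limsup_{t\to0}4t\log e^{-t\mathcal L}u(x_2),
$$
which is a contradiction. ∎

We now return to the proof of Theorem 1. By Proposition 9, $E_3$ is full on each component. Let $r$ be the larger of the two values of $r_3$. By symmetry, assume that it is attained on $\mathcal M_1$. If $r=0$, both signals are constant, and the constants agree by (9). In that case, and only in that case, the pair carries no information about the geometry, and we return to it at the end. Suppose that $r\ge1$, and fix $\delta>0$.

*Matching two submersions.* Choose a nonempty open set $O\subset B(x_1,\delta)$ on which $E_3$ is full, with a single chart $p$. The entries of $p$ are defined on all of $\mathcal M$. By Sard's theorem and compactness, $p(O)$ contains a ball $B$ of regular values of $p:\mathcal M\to\mathbb R^r$. By Ehresmann's theorem, $p^{-1}(B)$ is a finite disjoint union of sets $U_i\cong B\times Y_i$, with $Y_i$ connected.

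The differentials of $E_3$ span at most $r$ dimensions at every point. So each $\phi\in E_3$ has the form $h^i_\phi\circ p$ on $U_i$, with $h^i_\phi$ analytic on $B$. For each pair $i,j$ whose families $(h^i_\phi)_\phi$ and $(h^j_\phi)_\phi$ differ, choose one nonzero difference $h^i_\phi-h^j_\phi$. Then choose $b\in B$ at which none of these finitely many analytic functions vanishes.

Take $y\in O$ with $p(y)=b$, and let $y'$ be given by Lemma 11. By the choice of $b$, the sets $U_i$ containing $y$ and $y'$ have the same family $(h_\phi)_\phi$. In particular, $E_3$ is full at $y'$. By the uniqueness in Lemma 6, the map $p$ satisfies (1) near $y$ and near $y'$ with the same operator $\bar{\mathcal L}$. Its two restrictions are thus Riemannian submersions over the same base.

*Constructing an isometry.* We claim that there is an isometry $g$, from a neighborhood of some $z\in B(x_1,\delta)$ near $y$ to a neighborhood of some $z'\in B(x_2,\delta)$ near $y'$, such that $g(z)=z'$ and $p\circ g=p$.

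* If $r=d$, both restrictions of $p$ are local isometries onto the base, and the claim follows. By Proposition 9(c), this covers the hyperbolic case.
* In the flat case, Proposition 9(b) shows that each restriction is an orthogonal projection followed by a local isometry. The resulting isometry between open subsets of two $r$-dimensional subspaces extends to a Euclidean motion that sends $y$ to $y'$.
* In the spherical case, the claim is Proposition 10, after rescaling the metric.
* For surfaces with $r=1$, parametrize the base by arclength $t$, with $t=0$ at $b$. In Fermi coordinates along the fiber, each metric has the form $dt^2+J^2d\theta^2$, with $J=1$ at $t=0$ and $\partial_t\log J=\Delta t$. By (1), $\Delta t$ is the same function of $t$ on both surfaces. So the two metrics agree in these coordinates.

An isometry between connected open subsets of complete, simply connected, real-analytic Riemannian manifolds extends to a global isometry (Kobayashi and Nomizu, 1963, Chapter VI). Choose lifts of $z$ and $z'$ within distance $\delta$ of $\tilde x_1$ and $\tilde x_2$. We obtain an isometry $g_\delta:\widetilde{\mathcal M}_1\to\widetilde{\mathcal M}_2$ with $\operatorname{dist}(g_\delta\tilde x_1,\tilde x_2)<2\delta$. For each $\phi\in E_3$, we have $\tilde\phi\circ g_\delta=\tilde\phi$ on an open set, and hence everywhere by analyticity.

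Since $e^{-t\mathcal L}F\to F$ uniformly, each channel of $F$ is a uniform limit of elements of $E_1$. Therefore $\widetilde F_2\circ g_\delta=\widetilde F_1$. As $\delta\to0$, a subsequence of the $g_\delta$ converges to an isometry $g$ with $g(\tilde x_1)=\tilde x_2$ and $\widetilde F_2\circ g=\widetilde F_1$.

*Constant signals.* It remains to treat $r=0$, where $F_1$ and $F_2$ equal the same constant. In constant curvature, the universal cover is homogeneous, so statement 3 holds as written. On a surface of variable curvature, every network has constant output on a constant input and reveals no geometry. For such surfaces, Theorems 1 and 2 and Corollary 4 are therefore asserted only for nonconstant signals, and the compact set $\mathcal K$ must contain no constant signal. No such restriction is needed for spherical, flat, or hyperbolic manifolds. ∎

## Appendix D. The Proofs of Theorem 2 and Corollary 4

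*Proof of Theorem 2.* The congruence condition is necessary by Theorem 1.

For the converse, regard a network as the continuous function $(F,x)\mapsto\Phi F(x)$ on the compact space $\mathcal K\times\mathcal M$. The pre-activations in the fourth layer form a vector space $\mathcal V$ of such functions, and $\mathcal V$ contains the constants. As in Lemma 5(b), piecewise linear approximation and polarization show that the closure of the four-layer outputs is the closed algebra generated by $\mathcal V$.

By the Stone–Weierstrass theorem, this algebra contains every continuous function that takes equal values at each pair of points that the algebra does not separate. By Theorem 1, those pairs are congruent. Hence the algebra contains $(F,x)\mapsto TF(x)$.

If $\mathcal M$ is simply connected or a circle, every isometry of $\widetilde{\mathcal M}$ descends to $\mathcal M$. Congruence then means that $F_1=F_2\circ g$ and $g(x_1)=x_2$ for an isometry $g$ of $\mathcal M$. An equivariant operator satisfies $TF_1(x_1)=TF_2(g(x_1))=TF_2(x_2)$, as required. ∎

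*Proof of Corollary 4.* Theorem 1 of Johnson et al. (2024) and the Borel–Cantelli lemma give, for bounded Lipschitz $w$ and a finite sum $u$ of eigenfunctions,
$$
\|w(\mathbf L_n)P_nu-P_nw(\mathcal L)u\|_2\to0\quad\text{almost surely}.
$$
For ChebNet filters, this extends to every continuous $u$ by uniform approximation. Indeed, $\|P_nu\|_2\le\|u\|_\infty$, the matrices $w(\mathbf L_n)$ are uniformly bounded, and $w(\mathcal L)$ is bounded on $C(\mathcal M)$.

The ReLU is nonexpansive and commutes with $P_n$. Induction on the layers therefore gives $\|\Phi_n(P_nF)-P_n\Phi F\|_2\to0$ almost surely. Now use Theorem 2 to choose $\Phi$ with $\|\Phi F-TF\|_\infty\le\delta$ on $\mathcal K$. ∎

## Appendix E. The Proof of Theorem 3

Put $s=|a|^2+|b|^2$ and $q=|a\times b|^2$, so that $f=s^2-8q$.

*The two signals are not related by an isometry.* On $S^d$ we have $0\le4q\le s^2\le1$. The set $\{f=1\}$ contains the great two-sphere $\{|a|=1\}$. The set $\{f=-1\}$ consists of the points with $s=1$, $|a|=|b|$, and $a\perp b$. A great two-sphere inside it would be the unit sphere of a graph $\{(a,Ra):a\in\mathbb R^3\}$, with $R$ both orthogonal and skew-symmetric. No such $3\times3$ matrix exists. Hence no isometry carries $f$ to $-f$.

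*No network distinguishes them.* In Euclidean space, $\Delta q=4s$ and $|\nabla q|^2=4sq$. Thus $f$ is harmonic and $|\nabla f|^2=16s^3$. Restricting these homogeneous polynomials to $S^d$ gives
$$
\Delta s=12-2(d+1)s,\qquad \Delta f=-4(d+3)f,
$$
$$
|\nabla s|^2=4s(1-s),\qquad\langle\nabla s,\nabla f\rangle=8f(1-s),\qquad|\nabla f|^2=16(s^3-f^2).
$$
All five identities remain true with $-f$ in place of $f$. Let $P_\pm=(s,\pm f):S^d\to\mathbb R^2$. By the chain rule, the space of pairs
$$
G=\{(h\circ P_+,\ h\circ P_-):\ h\text{ a polynomial}\}
$$
is preserved by $\mathcal L$. Its members are finite sums of spherical harmonics, so $G$ is preserved by every $\pi_\lambda$ and every $w(\mathcal L)$.

Applying $\pi_0$ to a member of $G$ gives a pair of constants in $G$. These constants are equal, because $P_+=P_-$ at any zero of $f$. Thus $P_+$ and $P_-$ have the same moments, and hence the same distribution $\mu$. The closure of $G$ in $L^2\oplus L^2$ is therefore
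$$
\overline G=\{(h\circ P_+,\ h\circ P_-):\ h\in L^2(\mu)\}.
$$
This space contains $(f,-f)$ and $(1,1)$. It is preserved by bounded filters, linear combinations, and Lipschitz activations. So $(\Phi f,\Phi(-f))\in\overline G$ for every MFCN $\Phi$, and the two outputs have the same distribution.

Finally, define $TF=\min_{g\in O(d+1)}\|F-f\circ g\|_{L^2}$, regarded as a constant function. It is Lipschitz and invariant under isometries, and it satisfies $Tf=0$ and $\eta:=T(-f)>0$. The outputs $\Phi f$ and $\Phi(-f)$ have the same mean. Every MFCN therefore has mean absolute error at least $\eta/2$ on one of the two inputs. ∎
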